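\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal A}\newcommand{\B}{\mathcal B}\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}\newcommand{\M}{\mathcal M}\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}\newcommand{\T}{\mathcal T}\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Nonnegative Low Rank Tensor Approximation:\\
Global Linear Convergence and the Sharp Uniform Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the alternating projections algorithm NLRT of Jiang, Ng, Pan and Song, which approximates a nonnegative tensor of order $m$ by a nonnegative tensor of low Tucker rank. Their convergence theorem is local and gives the rate $O(s^{-\delta})$ for an unspecified $\delta>0$. We prove that the algorithm converges linearly for every nonnegative input, every order and every prescribed rank. No transversality, singular value gap or good initial guess is needed. The result also covers the NSTHOSVD algorithm. We then determine the best rate that holds with a constant independent of the normalized input. When the projections are exact, the error after $s$ iterations is $O(s^{-1/(2m)})$ with an explicit constant, and the exponent $1/(2m)$ is optimal for every $m\ge3$.
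\end{abstract}

\section{Introduction}

Videos, hyperspectral images and discretized probability densities are naturally stored as tensors with nonnegative entries. Such a tensor $\A\in\mathbb R^{n_1\times\cdots\times n_m}$ is often compressed by a Tucker decomposition
\[
\X=\C\times_1U_1\times_2\cdots\times_mU_m,\qquad
\C\in\mathbb R^{r_1\times\cdots\times r_m},\quad U_k\in\mathbb R^{n_k\times r_k};
\]
see \cite{DDV,KB}. The smallest possible size of the core $\C$ is the Tucker rank of $\X$. Compression by singular value decompositions (SVDs) can create negative entries. Nonnegative Tucker decomposition \cite{KC} avoids them by making the core and all factors nonnegative, at the price of a smaller set of approximants.

Jiang, Ng, Pan and Song \cite{JNPS} impose nonnegativity on $\X$ alone. Their algorithm NLRT, which extends the matrix method of Song and Ng \cite{SN}, alternates between truncating the SVDs of all unfoldings and forming a nonnegative average of the results. Their Theorem 1 states that if the iterates come sufficiently close to a nonnegative tensor of Tucker rank $(r_1,\dots,r_m)$, then they converge to such a tensor at the rate $O(s^{-\delta})$ for some $\delta>0$. Sultonov, Matveev and Budzinskiy \cite{SMB} proposed the sequential variant NSTHOSVD. They observed linear convergence in experiments and left its analysis open.

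It is natural to ask whether the initial closeness is needed, whether the convergence is linear, and what the exponent $\delta$ is. We answer these three questions.

\subsection{Outline and Contributions}

In Section 2, we describe the model and a family of iterations containing NLRT and NSTHOSVD. In Section 3, we show that each of them converges linearly from every nonnegative input (Theorem \ref{thm1}). For exact alternating projections we also obtain the rate $s^{-1/(2m)}$ uniformly in the input (Theorem \ref{thm2}). In Section 4, we construct tensors of every order $m\ge3$ that attain this uniform rate. Section 5 concludes the paper.

\section{Nonnegative Low Rank Tensor Approximation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $e_i$ for the unit vectors, and $\one$ for the vector of ones. Inequalities between arrays, or between an array and a scalar, are entrywise. The mode-$k$ unfolding of $\X$ is $\X_{(k)}$. Its columns are the mode-$k$ \emph{fibers}. Its $i$-th row is the \emph{slice} $(k,i)$, whose norm is denoted by $\rho_{ki}(\X)$. We abbreviate $\X\times_1B_1\cdots\times_mB_m$ to $\X\times(B_k)_k$. For orthogonal projectors $P_k$, telescoping gives
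\begin{equation}\label{hosvd}
\|\X-\X\times(P_k)_k\|\le\sum_k\|\X-\X\times_kP_k\|.
\end{equation}

\subsection{The Optimization Model}

Fix $m\ge2$ and $1\le r_k\le n_k$, and put $n=\prod_kn_k$ and $q=\sum_kn_k$. The model asks for a tensor close to $\A\ge0$ in the set
\[
{\tt F}=\{\X\ge0\}\cap{\tt M}_1\cap\cdots\cap{\tt M}_m,\qquad
{\tt M}_k=\{\X:\rank\X_{(k)}\le r_k\}.
\]
In \cite{JNPS} the ranks are required to equal $r_k$. A global theorem has to allow smaller ranks (see Section \ref{zero}), and we recover equality in the local setting of \cite{JNPS}. We measure the violation of the rank constraints by the $\sqrt m$-Lipschitz function
\[
d(\X)=\Big(\sum_{k=1}^m\dist(\X,{\tt M}_k)^2\Big)^{1/2}.
\]

\subsection{The Algorithms}

Let $\pi(\X)=\max(\X,0)$ be the \emph{clipping} of $\X$. Let $\pi_k(\X)$ be a \emph{truncation} in mode $k$, that is, a nearest point of ${\tt M}_k$, obtained from an SVD of $\X_{(k)}$. Ties may be broken arbitrarily at every call. Starting from $\Y_0=\A$, Algorithm 1 of \cite{JNPS} computes $\Z_{s,k}=\pi_k(\Y_s)$ and
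\begin{equation}\label{printed}
\Y_{s+1}=\frac1m\sum_{k=1}^m\pi(\Z_{s,k}).
\end{equation}
This step is analyzed in \cite{JNPS} as the projection of $(\Z_{s,1},\dots,\Z_{s,m})$ onto $\{(\Y,\dots,\Y):\Y\ge0\}$. The nearest point of that set is in fact given by
\begin{equation}\label{exact}
\Y_{s+1}=\pi\Big(\frac1m\sum_{k=1}^m\Z_{s,k}\Big),
\end{equation}
which differs from \eqref{printed} where the $\Z_{s,k}$ have opposite signs. We call \eqref{exact} \emph{exact alternating projections}. To treat both updates, we use the string-averaging format of Censor, Elfving and Herman \cite{CEH}.

\begin{definition}
A \emph{scheme} is an iteration
\begin{equation}\label{scheme}
\Y_{s+1}=\pi\Big(\sum_{j=1}^p\lambda_j\Pi_j(\Y_s)\Big),\qquad\lambda_j>0,\quad\sum_j\lambda_j=1,
\end{equation}
where each $\Pi_j$ is a finite composition of maps from $\{\pi,\pi_1,\dots,\pi_m\}$ and each $\pi_k$ occurs in some $\Pi_j$. A \emph{run} is a sequence satisfying \eqref{scheme} with $\Y_0=\A\ge0$.
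\end{definition}

The updates \eqref{printed} and \eqref{exact} are schemes. So is NSTHOSVD \cite{SMB} with exact SVDs, which is $\Y_{s+1}=\pi\pi_m\cdots\pi_1(\Y_s)$. Tails and positive multiples of runs are runs. From now on the sizes, the ranks and the scheme are fixed, and constants may depend on them.

\section{The Convergence Analysis}

Local linear convergence of nonconvex alternating projections was proved under transversality conditions by Lewis and Malick \cite{LM} and by Lewis, Luke and Malick \cite{LLM}, and for nontangential manifolds by Andersson and Carlsson \cite{AC}. Song and Ng \cite{SN} applied the last result to nonnegative matrices near a nontangential point. Budzinskiy \cite{Bud} extended the local transversal theory to quasioptimal projections such as the higher-order SVD, but left its application to nonnegative tensors for future work. The theorem of \cite{JNPS} rests on the local sublinear theory of Noll and Rondepierre \cite{NR}.

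For descent methods such as \eqref{exact}, the Kurdyka--{\L}ojasiewicz approach \cite{ABRS,ZL} gives convergence of bounded sequences to critical points. The rate then depends on an exponent that is usually unknown. The explicit estimates for related problems in \cite{BLY,YLP} deteriorate exponentially with the dimension.

Our main results are the following two theorems.

\begin{theorem}\label{thm1}
Consider any scheme.
\begin{enumerate}
\item[(i)] Every run converges R-linearly to a tensor $\X^*\in{\tt F}$. More precisely, for each $\mu\in(0,1]$ there are $C>0$ and $\gamma\in(0,1)$ such that
\[
\|\Y_s-\X^*\|\le C\gamma^s\,d(\A)\qquad(s\ge0)
\]
for every run whose limit has no slice with norm in the interval $(0,\mu\|\A\|)$.
\item[(ii)] Let $\M\in{\tt F}$ have Tucker rank exactly $(r_1,\dots,r_m)$, and let $\varepsilon>0$. A run that comes sufficiently close to $\M$ stays within distance $\varepsilon$ of $\M$ from then on. For small $\varepsilon$, its limit therefore has Tucker rank exactly $(r_1,\dots,r_m)$.
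\end{enumerate}
\end{theorem}

Every run satisfies the condition in (i) for some $\mu$, since zero slices are allowed. Also $\|\pi_k(\Y_s)-\X^*\|\le2\|\Y_s-\X^*\|$, so the low rank iterates converge at the same rate. Thus Theorem \ref{thm1} contains Theorem 1 of \cite{JNPS}, for both \eqref{printed} and \eqref{exact}.

\begin{theorem}\label{thm2}
Consider exact alternating projections \eqref{exact}, and put $C_1=24m(m+1)n$.
\begin{enumerate}
\item[(i)] Every run satisfies, for all $s\ge1$,
\[
\|\Y_s-\X^*\|\le C_1\Big(\frac{36(m+1)n}{s}\Big)^{\frac1{2m}}\|\A\|,\qquad
\|\A-\X^*\|\le C_1\|\A\|^{\frac m{m+1}}d(\A)^{\frac1{m+1}}.
\]
\item[(ii)] Let $m\ge3$, $n_k=5$ and $r_k=4$. Neither the exponent $1/(2m)$ of $1/s$ nor the exponent $1/(m+1)$ of $d(\A)$ can be increased, whatever the constants. This remains true when $\A$ is restricted to an arbitrarily small neighborhood of a certain $\M\in{\tt F}$ of Tucker rank $(4,\dots,4)$.
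\end{enumerate}
\end{theorem}

The proofs use the polynomial maps
\[
G_k(\X)=\X_{(k)}\X_{(k)}^T,\qquad H(\X)=\X\times(G_k(\X))_k.
\]
Truncation does not change them to first order. Near a nonnegative tensor, clipping can only increase them to first order. This takes the place of transversality.

\subsection{Almost Monotone Quantities}

Each application $\V\mapsto\V'$ of $\pi$ or of some $\pi_l$ in \eqref{scheme} is called a \emph{move}, and $\R=\V-\V'$ is its \emph{residual}. A clipping has $\R\le0$. Put $\lambda=\min_j\lambda_j$. Summing over the moves of iteration $s$, we have
\begin{equation}\label{step}
\Y_{s+1}-\Y_s=-\sum_\R\lambda_\R\R\qquad\text{with weights }\lambda_\R\in[\lambda,1].
\end{equation}
We write
\[
d_s=d(\Y_s),\qquad D_s^2=\sum_{t\ge s}d_t^2,\qquad\delta_{ki}(s)^2=\sum_\R\rho_{ki}(\R)^2.
\]

\begin{lemma}\label{move}
In any move, each slice of $\R$ is orthogonal to the same slice of $\V'$. For a truncation in mode $l$, moreover,
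\begin{equation}\label{orth}
\V'_{(k)}\R_{(k)}^T=0\quad(k=1,\dots,m),\qquad\R\times_lG_l(\V')=0.
\end{equation}
\end{lemma}

\begin{proof}
For a clipping, $\R$ and $\V'$ have disjoint supports. For a truncation, the SVD gives $\V'_{(l)}\R_{(l)}^T=0$ and $(\V'_{(l)})^T\R_{(l)}=0$. This proves the case $k=l$ and the last identity. For $k\ne l$, an entry of $\V'_{(k)}\R_{(k)}^T$ is a sum of inner products between mode-$l$ fibers of $\V'$ and of $\R$, and all of these vanish.
\end{proof}

\begin{lemma}\label{basic}
There is $C_0\ge1$ such that the following hold for every run and every $s$.
\begin{enumerate}
\item[(a)] All inputs and outputs of moves in iteration $s$ lie within $C_0d_s$ of $\Y_s$. Moreover, $d_{s+1}\le C_0d_s$ and $d_s^2\le C_0\sum_\R\|\R\|^2$.
\item[(b)] $\rho_{ki}(\Y_{s+1})^2\le\rho_{ki}(\Y_s)^2-\lambda\delta_{ki}(s)^2$. In particular, $\|\Y_s\|\le\|\A\|$ and $D_0<\infty$.
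\item[(c)] If $\|\A\|\le1$, then from $\Y_s$ to $\Y_{s+1}$ each entry of $G_k$ and of $H$ decreases by at most $C_0d_s^2$. Each entry of $G_ke_i$ decreases by at most $C_0\delta_{ki}(s)d_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\Y_s\ge0$ and $\dist(\Y_s,{\tt M}_l)\le d_s$, every move has $\|\R\|\le\|\V-\Y_s\|+d_s$. Induction over the moves gives the first claim, and the Lipschitz continuity of $d$ gives the second. Some $\Pi_j$ passes through ${\tt M}_k$, so $\dist(\Y_s,{\tt M}_k)\le\sum_\R\|\R\|$. This gives the third.

(b) By Lemma \ref{move}, a move lowers $\rho_{ki}^2$ by exactly $\rho_{ki}(\R)^2$. Convexity of $\rho_{ki}^2$ handles the average. Summing over $i$ and $s$ and using (a) gives $D_0<\infty$.

(c) Let $\psi$ be an entry of $G_k$ or $H$. It is a polynomial with nonnegative coefficients, so $\nabla\psi(\Y_s)\ge0$. By \eqref{step} and (a),
\[
\psi(\Y_{s+1})-\psi(\Y_s)=-\sum_\R\lambda_\R\langle\nabla\psi(\Y_s),\R\rangle+O(d_s^2).
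\]
Clippings contribute nonnegative terms. For a truncation, \eqref{orth} shows that the derivatives of all $G_k$, and then of $H$, vanish at $\V'$ in the direction $\R$. Since $\V'-\Y_s$ and $\R$ are $O(d_s)$, the contribution is $O(d_s^2)$.

For the last claim, let $y_i,v_i,z_i$ be the slices $(k,i)$ of $\Y_s,\V',\R$. Then $\langle y_i,y_j\rangle$ changes by
\[
-\sum_\R\lambda_\R\big(\langle z_i,y_j\rangle+\langle y_i,z_j\rangle\big)+O(\delta_{ki}(s)d_s).
\]
The bracket is nonpositive for a clipping. For a truncation it equals $\langle z_i,y_j-v_j\rangle+\langle y_i-v_i,z_j\rangle$. This is $O(\delta_{ki}(s)d_s)$, because $y_i-v_i$ is a sum of slices $(k,i)$ of residuals.
\end{proof}

\begin{lemma}\label{conv}
Every run converges to some $\X^*\in{\tt F}$. If $\|\A\|\le1$, then
\begin{equation}\label{gram}
0\le G_k(\Y_s)\le G_k(\X^*)+C_0D_s^2.
\end{equation}
\end{lemma}

\begin{proof}
Scale so that $\|\A\|\le1$. For each entry $\psi$ of $G_k$ or $H$, the sequence $\psi(\Y_s)-C_0D_s^2$ is bounded and nondecreasing, and $D_s\to0$. Hence any two cluster points $\X,\X'$ have the same Gram matrices $G_k^*$, and $\X\times(G_k^*)_k=\X'\times(G_k^*)_k$. Both lie in the tensor product of the ranges of the $G_k^*$, on which multiplication by $(G_k^*)_k$ is injective. So $\X=\X'$, and the bounded run converges. Its limit is in ${\tt F}$ since $d_s\to0$. The monotonicity gives \eqref{gram}.
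\end{proof}

\subsection{The Linear Rate}

The difficulty is that slices and singular values may tend to zero at different speeds. We first obtain a contraction that ignores small slices and does not depend on the singular values.

\begin{definition}
Let $I$ be a set of slices and $\beta,\tau>0$. A tensor $\Y\ge0$ is \emph{$(I,\beta,\tau)$-regular} if
\[
\rho_{ki}(\Y)\ge\tau\quad\text{and}\quad\|G_k(\Y)e_i\|\le\beta\rho_{ki}(\Y)^2\qquad\text{for all }(k,i)\in I.
\]
A position $(i_1,\dots,i_m)$ is \emph{inner} if $(k,i_k)\in I$ for all $k$, and \emph{outer} otherwise. We denote by $\zeta_t^2$ the sum of the squared outer entries of all residuals of iteration $t$.
\end{definition}

The next proof adapts the classical Fej\'er argument for convex sets \cite{BB}.

\begin{lemma}\label{window}
For each $\beta$ there is an integer $K\ge1$ with the following property. If $\Y_s$ is $(I,\beta,\tau)$-regular and $Kd_s\le\tau$, then either $d_t\le d_s/2$ for some $t\in(s,s+K]$, or $\zeta_t\ge d_s/K$ for some $t\in[s,s+K)$.
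\end{lemma}

\begin{proof}
Suppose there is a counterexample for every $K$. After shifting and scaling, $s=0$, $d_0=1$, $\tau\ge K$, and $d_t>1/2$, $\zeta_t<1/K$ for $0\le t<K$. We let $K\to\infty$ along a subsequence on which $I$ is fixed and each singular value of each unfolding of $\Y_0$ either stays bounded or tends to infinity.

Let $P_k$ project onto the left singular vectors of the divergent singular values in mode $k$, and put $\X=\Y_0\times(P_k)_k$. By \eqref{hosvd}, $\|\Y_0-\X\|\le b$ with $b$ independent of $K$. The matrix $\X_{(k)}$ has rank at most $\rank P_k$, and by Weyl's inequality that many of its singular values diverge. Its pseudoinverse therefore satisfies $\X_{(k)}^\dagger\to0$.

Next put
\[
w_k=\sum_{i:(k,i)\in I}\frac{G_k(\Y_0)e_i}{\rho_{ki}(\Y_0)^2},\qquad
\W=w_1\otimes\cdots\otimes w_m,\qquad\X'=\X+b\W.
\]
We have $\|w_k\|\le q\beta$, and $(w_k)_i\ge1$ for $(k,i)\in I$. Hence the inner entries of $\X'$ are nonnegative, and $\|\Y_0-\X'\|\le b':=b+b(q\beta)^m$. Also $w_k=(\Y_0)_{(k)}a_k$ for a vector $a_k$ with $\|a_k\|\le q/K$.

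Fix $t$ and consider a move of iteration $t$. By Lemma \ref{basic}(a), the tensors $\V-\Y_0$, $\V'-\Y_0$ and $\R$ stay bounded as $K\to\infty$. We claim that
\begin{equation}\label{obtuse}
\langle\R,\V'-\X'\rangle\ge-o(1).
\end{equation}
For a clipping, $\R\le0$ and $\V'$ vanishes on the support of $\R$. So the inner positions contribute a nonnegative amount, and the outer positions contribute $O(\zeta_t)$.

For a truncation in mode $l$, write $\R_{(l)}=Q\V_{(l)}=\V_{(l)}Q'$ with orthogonal projectors $Q,Q'$. Then $Q\X_{(l)}$, $\X_{(l)}Q'$ and $Q(\Y_0)_{(l)}$ are bounded. Hence
\[
Q\X_{(l)}Q'=(Q\X_{(l)})\,\X_{(l)}^\dagger\,(\X_{(l)}Q')\to0,\qquad Qw_l=Q(\Y_0)_{(l)}a_l\to0.
\]
Since $\R_{(l)}=Q\R_{(l)}Q'$, we get $\langle\R,\X'\rangle\to0$. Together with $\langle\R,\V'\rangle=0$, this proves \eqref{obtuse}.

By \eqref{obtuse}, each move satisfies $\|\V'-\X'\|^2\le\|\V-\X'\|^2-\|\R\|^2+o(1)$. Convexity and Lemma \ref{basic}(a) give
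\[
\|\Y_{t+1}-\X'\|^2\le\|\Y_t-\X'\|^2-\lambda d_t^2/C_0+o(1).
\]
Summing over $t<T$ and letting $K\to\infty$ yields $\lambda T/(4C_0)\le b'^2$ for every fixed $T$, a contradiction.
\end{proof}

\begin{lemma}\label{energy}
For each $\beta$ there is $L=L(\beta)\ge1$ with the following property. Let $\Y_t$ be $(I,\beta,\tau)$-regular for $s\le t<T$, where $T\le\infty$. Suppose that $d_s\le\eta$, that $\rho_{ki}(\Y_s)\le\eta$ for all $(k,i)\notin I$, and that $L\eta\le\tau$. Then
\[
\sum_{s\le t<T}d_t^2\le L^2\eta^2.
\]
\end{lemma}

\begin{proof}
Every outer position lies in a slice outside $I$, so Lemma \ref{basic}(b) gives $\sum_{t\ge s}\zeta_t^2\le q\eta^2/\lambda$. Take $K$ from Lemma \ref{window} and put
\[
B=KC_0^K,\qquad L_1^2=\tfrac43(1+B^2q/\lambda),\qquad L=BL_1.
\]
Set $s_0=s$, and suppose that $s_j<T$ and $Kd_{s_j}\le\tau$. If $d_t\le d_{s_j}/2$ for some $t\in(s_j,s_j+K]$, let $s_{j+1}$ be such a $t$. Otherwise let $s_{j+1}=s_j+K$. In both cases, Lemmas \ref{window} and \ref{basic}(a) give
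\[
d_{s_{j+1}}^2\le\tfrac14d_{s_j}^2+B^2\sum_{s_j\le t<s_{j+1}}\zeta_t^2.
\]
Adding the inequalities obtained so far gives $\sum_{i\le j+1}d_{s_i}^2\le L_1^2\eta^2$. In particular $Kd_{s_{j+1}}\le\tau$, so the construction continues as long as $s_j<T$. Finally, $\sum_{s_j\le t<s_{j+1}}d_t^2\le B^2d_{s_j}^2$, and we sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
Scale so that $\|\A\|=1$; the case $\A=0$ is trivial. Define numbers depending only on $\mu$ by
\[
\alpha_0=1,\qquad\beta_j=\max\{1/\mu,\ 4qC_0/\alpha_j^2\},\qquad
\alpha_{j+1}=\frac{\alpha_j}{2C_0L(\beta_j)}\qquad(0\le j\le q),
\]
and put $\alpha=\alpha_{q+1}$. We claim that
\begin{equation}\label{tail}
d_s\ge\alpha D_s\qquad\text{for all }s.
\end{equation}

Suppose $d_s<\alpha D_s$. There are $q$ slices, so one of the $q+1$ intervals $(\alpha_{j+1}D_s,\alpha_jD_s]$ contains no slice norm of $\Y_s$. For this $j$ put
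\[
\tau=\alpha_jD_s/2,\qquad\eta=\alpha_{j+1}D_s,\qquad I=\{(k,i):\rho_{ki}(\Y_s)>2\tau\}.
\]
Then $d_s\le\eta$, and the slices of $\Y_s$ outside $I$ have norm at most $\eta$. Let $T\le\infty$ be the first time after $s$ at which a slice in $I$ has norm less than $\tau$.

We check that $\Y_t$ is $(I,\beta_j,\tau)$-regular for $s\le t<T$. Let $(k,i)\in I$ and $\rho=\rho_{ki}(\Y_t)$. If this slice of $\X^*$ is nonzero, then $\rho\ge\mu$ by Lemma \ref{basic}(b), and $\|G_k(\Y_t)e_i\|\le\rho\le\rho^2/\mu$. If it is zero, then $G_k(\X^*)e_i=0$, and \eqref{gram} gives
\[
\|G_k(\Y_t)e_i\|\le qC_0D_s^2\le\beta_j\tau^2\le\beta_j\rho^2.
\]

Since $L(\beta_j)\eta=\tau/C_0$, Lemma \ref{energy} gives $\sum_{s\le t<T}d_t^2\le\tau^2/C_0^2$. If $T=\infty$, this says $D_s\le\tau\le D_s/2$, which is impossible as $D_s>0$. If $T<\infty$, Lemma \ref{basic}(c), applied to the diagonal of $G_k$, gives $\rho_{ki}(\Y_T)^2\ge4\tau^2-\tau^2$ for all $(k,i)\in I$. This contradicts the choice of $T$ and proves \eqref{tail}.

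Now $D_{s+1}^2=D_s^2-d_s^2\le\gamma^2D_s^2$ with $\gamma=\sqrt{1-\alpha^2}$. Thus $d_s\le D_s\le\gamma^sd_0/\alpha$, and
\[
\|\Y_s-\X^*\|\le C_0\sum_{t\ge s}d_t\le\frac{C_0}{\alpha(1-\gamma)}\,\gamma^sd(\A).\qedhere
\]
\end{proof}

\subsection{Preservation of the Rank}

For part (ii) we must exclude a slow drift of the iterates along ${\tt F}$.

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
Scale so that $\|\M\|<1$. Choose $\sigma>0$ and decrease $\varepsilon$ so that two conditions hold. The nonzero slices of $\M$ have norm at least $2\varepsilon$. Within distance $2\varepsilon$ of $\M$, the first $r_k$ singular values in mode $k$ are at least $\sigma$, and the others are at most $\sigma/2$.

Suppose there is a sequence of runs with $\Y_0\to\M$, each having a first time $T$ with $\|\Y_T-\M\|>\varepsilon$. Below, $o(1)$ refers to this sequence, and bounds are uniform over late runs and over $t\le T$. We apply Lemma \ref{energy} to the nonzero slices of $\M$, with $\tau=\varepsilon$, $\beta=1/\varepsilon$ and $\eta=\sqrt m\|\Y_0-\M\|$. Together with $d_T\le C_0d_{T-1}$, it gives
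\begin{equation}\label{small}
\sum_{t\le T}d_t^2=o(1).
\end{equation}
In particular $\|\Y_T-\M\|\le2\varepsilon$.

\emph{Step 1: parameters of bounded variation.}
A bounded sequence whose decreases have bounded sum has bounded total variation. By Lemma \ref{basic}(c), this applies to $G_{k,t}=G_k(\Y_t)$ and to $H(\Y_t)$. Let $F_{k,t}$ be the pseudoinverse of the best rank-$r_k$ approximation of $G_{k,t}$. Because of the spectral gap, it is a Lipschitz function of $G_{k,t}$. Put
\[
\C_t=\Y_t\times(F_{k,t})_k=H(\Y_t)\times(F_{k,t}^2)_k,\qquad\theta_t=(\C_t,G_{1,t},\dots,G_{m,t}).
\]
Let $\Phi(\C,G_1,\dots,G_m)=\C\times(G_k)_k$ and $\X_t=\Phi(\theta_t)$. Then $\theta_t$ and $\X_t$ have bounded variation, and $\X_t=\Y_t+O(d_t)$ by \eqref{hosvd}.

Let $t_{ki}$ be the first $t<T$ with $(G_{k,t}\one)_i>\sigma\rho_{ki}(\Y_t)/2$, or $T$ if there is none. Call the slice $(k,i)$ \emph{dormant} before $t_{ki}$ and, if $t_{ki}<T$, \emph{active} from then on. Row $i$ of the truncation $G_{k,t}F_{k,t}(\Y_t)_{(k)}$ has norm at most $\|G_{k,t}e_i\|/\sigma\le(G_{k,t}\one)_i/\sigma$. It differs from the slice of $\Y_t$ by at most $d_t$. So a dormant slice has norm at most $2d_t$.

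For an active slice put $\bar\rho_{ki}=\rho_{ki}(\Y_{t_{ki}})>0$ and $g_{ki}(t)=G_{k,t}e_i/\bar\rho_{ki}$. Then $\|g_{ki}(t)\|\le1$. By Lemma \ref{basic}(b),(c), the Cauchy--Schwarz inequality and \eqref{small}, the decreases of its entries have sum $o(1)$. So $g_{ki}$ has bounded variation and $\one^Tg_{ki}(t)\ge\sigma/4$.

\emph{Step 2: a short piece of the run.}
Let $\ell_t=\sum_{j<t}\|\X_{j+1}-\X_j\|$. For $u\ge0$, let $t(u)$ be the first $t\le T$ with $\ell_t\ge u$, or $T$ if there is none. Let $v_t$ be the total variation up to time $t$ of $\theta$ and of all the $g_{ki}$. By Helly's selection theorem we may assume that $\X_{t(u)}\to\xi(u)$ and $v_{t(u)}\to v(u)$ for every $u$, and that the numbers $\ell_{t_{ki}}$ converge.

The steps of $\X_t$ are $o(1)$, so $\xi$ is Lipschitz. It is nonconstant, and $v$ is monotone. Hence we can fix a point $u$, different from the limits of the $\ell_{t_{ki}}$, at which $\xi$ and $v$ are differentiable and $\xi'(u)\ne0$.

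For small $h>0$ put $a=t(u)$ and $b=t(u+h)$. In late runs, the set of active slices is the same for all $a\le t<b$, and $\theta$ and the active $g_{ki}$ have variation $O(h)$ on $[a,b]$. Here and below, constants are independent of $h$. Let $\tilde\theta$ be $\theta_a$ with the dormant rows of each $G_{k,a}$ replaced by zero. Thus $\tilde\theta=\theta_a+o(1)$. For a constant $\kappa$ to be chosen, define
\[
\T_t=\Phi'(\theta_t)[\tilde\theta-\theta_t]+\kappa h^2\,(G_{1,t}\one)\otimes\cdots\otimes(G_{m,t}\one).
\]
This sequence has bounded variation, and
\begin{equation}\label{taylor}
\T_t=\X_a-\X_t+O(h^2)+o(1)\qquad(a\le t<b).
\end{equation}

\emph{Step 3: every residual of iteration $t\in[a,b)$ satisfies $\langle\R,\T_t\rangle\le O(d_t^2)$.}
Since $\C_t\times_k(F_{k,t}G_{k,t})=\C_t$, we can write $\T_t=\C'\times(G_{k,t})_k+\sum_k\X_t\times_kB_k$ with bounded $\C'$ and $B_k$. Replacing $G_{k,t}$ and $\X_t$ here by $G_k(\V')$ and $\V'$ changes $\T_t$ by $O(d_t)$. For a truncation, the result is orthogonal to $\R$ by \eqref{orth}, which proves the claim.

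For a clipping, $\R\le0$, and the entries of $\Y_t$ and $\X_t$ on the support of $\R$ are $O(d_t)$. So it suffices to show that, entrywise,
\begin{equation}\label{entry}
\T_t\ge-|\X_t|-O(d_t).
\end{equation}
In a dormant slice $(k,i)$, every term of $\T_t$ contains row $i$ of $G_{k,t}$ as a factor, and so is $O(d_t)$. Now take a position $\mathbf i$ all of whose slices are active. Put $\omega=\prod_k\bar\rho_{ki_k}$ and
\[
x(t)=(\X_t)_{\mathbf i}/\omega=\langle\C_t,\ g_{1i_1}(t)\otimes\cdots\otimes g_{mi_m}(t)\rangle.
\]
Taylor's formula for this multilinear form gives
\[
(\T_t)_{\mathbf i}/\omega\ge x(a)-x(t)-O(h^2)+\kappa h^2(\sigma/4)^m\ge x(a)-x(t)+h^2
\]
when $\kappa$ is large enough. Pass to a subsequence on which $x(a)$ converges for every such position; note that $a$ does not depend on $h$. If the limit is nonnegative, the right side is at least $-|x(t)|$ in late runs. If the limit is negative, the same holds for small $h$, because then $|x(a)-x(t)|=O(h)\le|x(t)|$. This proves \eqref{entry}.

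\emph{Step 4: conclusion.}
By \eqref{step}, \eqref{small} and Step 3, $\sum_{a\le t<b}\langle\Y_{t+1}-\Y_t,\T_t\rangle\ge-o(1)$. Summation by parts lets us replace $\Y$ by $\X$, since $\Y_t-\X_t=o(1)$ and $\T_t$ is bounded with bounded variation. The variation of $\X_t$ on $[a,b]$ is $O(h)$, so \eqref{taylor} gives
\[
\tfrac12\|\X_b-\X_a\|^2-\tfrac12\sum_{a\le t<b}\|\X_{t+1}-\X_t\|^2
=\sum_{a\le t<b}\langle\X_{t+1}-\X_t,\X_t-\X_a\rangle\le O(h^3)+o(1).
\]
The sum of squares is $o(1)$ by \eqref{small}. In the limit, $\|\xi(u+h)-\xi(u)\|^2=O(h^3)$ for all small $h$. This contradicts $\xi'(u)\ne0$.
\end{proof}

\subsection{The Uniform Rate}

We now consider \eqref{exact}. The main step is a {\L}ojasiewicz-type inequality whose exponent depends only on the order.

\begin{lemma}\label{loj}
Let $\Y\ge0$ and $\|\Y\|\le1$, and let $\Y^+$ be its successor under \eqref{exact}. Put $g=\|\Y^+-\Y\|$, $d=d(\Y)$ and $x=d/(2m\sqrt n)$. Then
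\[
d(\Y^+)^2\le d^2-mg^2\qquad\text{and}\qquad3g\ge x^{2-\frac1{m+1}}.
\]
\end{lemma}

\begin{proof}
Let $\Z_k=\pi_k(\Y)$ and $\E_k=\Y-\Z_k=\Y\times_kQ_k$, with orthogonal projectors $Q_k$. Denote their averages by $\bar\Z$ and $\bar\E$. The tensor $\Y^+$ minimizes the $2m$-strongly convex function $\sum_k\|\cdot-\Z_k\|^2$ over the nonnegative tensors. This gives the first inequality.

For the second, we may assume $g<d/(2m)$, since otherwise $g\ge x$ and $x\le1$. For $k\ne l$ we have $\langle\E_k,\E_l\rangle=\|\Y\times_kQ_k\times_lQ_l\|^2\ge0$, so $\|\bar\E\|\ge d/m$. Put $\N=\Y^+-\bar\Z\ge0$. Then $\Y^+-\Y=\N-\bar\E$, so $\|\N\|\ge d/(2m)$. Hence $\N$ has an entry $\N_{i_1\cdots i_m}\ge x>0$. Let $\rho_k=\rho_{ki_k}(\Y)$.

By Lemma \ref{move}, the slice $(k,i_k)$ of $\bar\Z$ has norm at most $\rho_k$, and clipping lowers its squared norm by at least $x^2$. Therefore
\begin{equation}\label{slice}
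x^2\le\rho_k^2-\rho_{ki_k}(\Y^+)^2\le2\rho_kg.
\end{equation}
Next let $w_k=G_k(\Y)e_{i_k}/\rho_k\ge0$, whose $i_k$-th entry is $\rho_k$. It is the image of a unit vector under $\Y_{(k)}$, so $\|w_k\|\le1$ and $\|Q_kw_k\|\le\|\E_k\|$. With $\W=w_1\otimes\cdots\otimes w_m$, we get $\langle\W,\E_k\rangle\le\|\E_k\|^2$. Using \eqref{slice},
\[
g\ge\langle\W,\N-\bar\E\rangle\ge x\prod_k\rho_k-\frac{d^2}m\ge\frac{x^{2m+1}}{(2g)^m}-\frac{d^2}m.
\]
Finally, $\|\Y^+\|^2\le\frac1m\sum_k\|\Z_k\|^2=\|\Y\|^2-d^2/m$, so $d^2/m\le2g$. Thus $3g(2g)^m\ge x^{2m+1}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(i)]
We follow the standard passage from such an inequality to a rate; see \cite{ABRS}. Scale so that $\|\A\|=1$, put $\nu=1/(m+1)$, and let $x_t,g_t$ be the quantities of Lemma \ref{loj} at $\Y_t$. The run is stationary once $x_t=0$. While $x_t>0$,
\begin{equation}\label{rec}
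x_t^2-x_{t+1}^2\ge\frac{g_t^2}{4mn}\ge\frac{g_tx_t^{2-\nu}}{12mn}\ge\frac{x_t^{4-2\nu}}{36mn}.
\end{equation}
Concavity of $z\mapsto z^{\nu/2}$ and \eqref{rec} give $x_t^\nu-x_{t+1}^\nu\ge\nu g_t/(24mn)=g_t/C_1$. Hence
\begin{equation}\label{length}
\|\Y_s-\X^*\|\le\sum_{t\ge s}g_t\le C_1x_s^\nu.
\end{equation}
For $s=0$ this yields the second bound. If $x_s>0$, convexity of $z\mapsto z^{\nu-1}$ and \eqref{rec} give
\[
x_{t+1}^{2\nu-2}-x_t^{2\nu-2}\ge\frac{1-\nu}{36mn}=\frac1{36(m+1)n}\qquad(t<s).
\]
So $x_s^{2-2\nu}\le36(m+1)n/s$. Since $\nu/(2-2\nu)=1/(2m)$, the first bound follows from \eqref{length}.
\end{proof}

\section{Examples}

\subsection{Tensors Attaining the Uniform Rate}

We confine the run to a subspace in which removing a negative entry of size $t^{m+1}$ requires a change of size $t$. The support pattern is a block version of the free supports of invariant theory \cite{Franz}, which make all Gram matrices diagonal.

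\begin{proof}[Proof of Theorem \ref{thm2}(ii)]
For $t\ge0$, let $a_t=(1,1,t,0,0)^T$ and $b_t=(0,2^{-m},2t,0,0)^T$, and define
\[
\B_t=t\big(a_t^{\otimes m}-b_t^{\otimes m}\big)+\sum_{k=1}^m\Big(e_4^{\otimes(k-1)}\otimes a_t\otimes e_4^{\otimes(m-k)}+e_5^{\otimes(k-1)}\otimes b_t\otimes e_5^{\otimes(m-k)}\Big).
\]
In each mode, the independent vectors $a_t,b_t,e_4,2^{-m}e_5$ occur as fibers and span all fibers. So $\B_t$ has Tucker rank $(4,\dots,4)$, and $\M=\B_0$ lies in ${\tt F}$. For $t>0$, the only negative entry is $(1-2^m)t^{m+1}$, at position $(3,\dots,3)$. We take the input $\A_t=\pi(\B_t)$. Then $\A_t\to\M$ as $t\to0$, and
\begin{equation}\label{dA}
d(\A_t)\le\sqrt m\,2^mt^{m+1}.
\end{equation}

\emph{An invariant subspace.}
Call the indices $1,2,3$ \emph{low} and $4,5$ \emph{high}. Let ${\tt L}$ be the space of tensors supported on positions with exactly $0$ or $m-1$ high indices. It contains $\A_t$. Since $m-1\ge2$, the allowed positions in any fiber are exactly the low ones, exactly the high ones, or none. Hence $G_k(\Y)$ is block diagonal for $\Y\in{\tt L}$.

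Near $\M$, the truncation $\pi_k(\Y)$ is unique and multiplies each mode-$k$ fiber by a spectral projector of $G_k(\Y)$. This projector is block diagonal too, so $\pi_k(\Y)\in{\tt L}$. Averaging and clipping also preserve ${\tt L}$. By \eqref{length} and \eqref{dA}, the whole run from $\A_t$ stays within $O(t)$ of $\M$. For small $t$, its limit $\X_t^*$ therefore lies in ${\tt F}\cap{\tt L}$.

\emph{The distance to ${\tt F}\cap{\tt L}$.}
We claim that for some $c>0$ and all small $t>0$,
\begin{equation}\label{far}
\|\A_t-\X_t^*\|\ge ct.
\end{equation}
Otherwise $\X_t^*=\B_t+o(t)$ along a sequence $t\to0$. In mode $k$, the high fibers of $\X_t^*$ then span a space of dimension two. Since the rank is at most four, the low fibers are spanned by two of them, of the form $a_t+o(t)$ and $b_t+o(t)$. Let $v\in\mathbb R^2$ solve $(1,1)v=1$ and $(0,2^{-m})v=2$. It follows that there is $v_k=tv+o(t)$ such that every low mode-$k$ fiber $f$ satisfies $f_3=(f_1,f_2)v_k$.

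Let $\C$ be the leading $2\times\cdots\times2$ subtensor of $\X_t^*$, so that $\C=t\big((1,1)^{\otimes m}-(0,2^{-m})^{\otimes m}\big)+o(t)$. Applying the relation for $f_3$ in each mode gives
\[
(\X_t^*)_{3\cdots3}=\langle\C,v_1\otimes\cdots\otimes v_m\rangle=t^{m+1}(1-2^m+o(1))<0.
\]
This contradiction proves \eqref{far}. By \eqref{dA} and \eqref{far}, the exponent $1/(m+1)$ is optimal.

\emph{The number of iterations.}
Lemma \ref{loj} gives $m\sum_jg_j^2\le d(\A_t)^2$. By the Cauchy--Schwarz inequality, $\|\Y_s-\A_t\|\le2^m\sqrt s\,t^{m+1}$. Given a large $s$, choose $t$ with $t^m=c/(2^{m+1}\sqrt s)$. Then \eqref{far} yields
\[
\|\Y_s-\X_t^*\|\ge\frac{ct}2=\frac c2\Big(\frac c{2^{m+1}}\Big)^{1/m}s^{-\frac1{2m}}.
\]
So the exponent $1/(2m)$ is optimal.
\end{proof}

Inequalities \eqref{dA} and \eqref{far} also show that the constants in Theorem \ref{thm1}(i) cannot be made independent of $\mu$.

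\subsection{Loss of Rank}\label{zero}

Let $m=3$, $r_k=1$ and
\[
\A=e_2\otimes e_1\otimes e_1+e_1\otimes e_2\otimes e_1+e_1\otimes e_1\otimes e_2\in\mathbb R^{2\times2\times2}.
\]
Each $G_k(\A)$ equals $\operatorname{diag}(2,1)$, so $\pi_k$ deletes the $k$-th term. Both \eqref{printed} and \eqref{exact} give $\Y_s=(2/3)^s\A\to0$. Thus a global theorem must allow the rank to drop and slices to vanish in the limit. The example also shows that the limit need not be a best approximation of $\A$.

\section{Conclusion}

We have shown that NLRT and NSTHOSVD converge linearly from every nonnegative input. For fixed sizes and ranks, the rate is controlled by the smallest nonzero slice of the limit, relative to the norm of the input. For exact alternating projections, the best exponent that holds uniformly in the input is $1/(2m)$ for each order $m\ge3$. Two questions remain open here. The constants in Theorem \ref{thm1} come from a compactness argument and are not explicit. Theorem \ref{thm2} uses the descent property of \eqref{exact}, and we have not extended it to the other schemes.

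\end{document}
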